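# On the failure probability of the maximum block improvement method for nearly rank-one tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum block improvement (MBI), cyclic alternating least squares (ALS), and random block selection (RAN) compute rank-one approximations of a tensor by optimizing one factor at a time. Experiments of Li, Uschmajew, and Zhang suggest that MBI converges almost globally when the tensor is close to rank one. We determine how far this is true. For real tensors of fixed order $d\ge3$ within relative Frobenius distance $\epsilon$ of rank one, and a uniformly random start, we find the exact exponent, as $\epsilon\to0$, of the worst-case probability of missing the best rank-one approximation. For $d=3$ and mode sizes of bounded ratio, this probability is $\epsilon$ for RAN, $\epsilon^{(1+\sqrt5)/2}$ for ALS, and $\epsilon^2$ for MBI, up to factors $\epsilon^{o(1)}$. For unrestricted mode sizes the first two exponents are unchanged, while that of MBI drops to $4/3$. The same reversal between MBI and ALS occurs for every $d\ge3$. Rescaling the first greedy comparison restores the larger exponent for all mode sizes.

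**Key words.** maximum block improvement, alternating least squares, rank-one tensor approximation, random initialization, lower bounds

**AMS subject classifications.** 15A69, 90C26, 65K05, 60E15

## 1. Introduction

Block coordinate methods for nonconvex problems are often started at a random point. Their reliability then depends on how many starting points lead to a global solution, and this in turn depends on how the blocks are selected.

For rank-one approximation of tensors, the cyclic rule gives the *alternating least squares* (ALS) method. It converges to a critical point [14], and does so linearly for almost all tensors [7]; see also [6, 16]. The greedy rule gives the *maximum block improvement* (MBI) method of Chen et al. [5]. Li, Uschmajew, and Zhang [9] proved that MBI also converges to a critical point. Their Theorem 4.3 gives linear convergence from starting points with a prescribed correlation, provided the tensor is close enough to rank one. A random start has correlation of order only $(n_1\cdots n_d)^{-1/2}$, where the $n_j$ are the mode sizes. Nevertheless, the experiments in [9, Section 5] show almost global recovery for small perturbations, and they favor MBI over ALS and over random selection (RAN) in several respects.

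In this paper we show how far such almost global convergence can be guaranteed. For a matrix, the power method misses the largest singular value with probability zero. For tensors of order $d\ge3$ within relative Frobenius distance $\epsilon$ of rank one, the worst-case probability is $\epsilon^{a+o(1)}$, and we compute $a$ for all three rules. MBI is the most reliable when the ratio of the mode sizes is bounded. Without this restriction it is less reliable than ALS by a power of $\epsilon$.

Random starts have mostly been studied for the symmetric power iteration: under Gaussian noise in high dimension [8, 10, 15], for incoherent factors [12], and under perturbations whose admissible operator norm decreases with the dimension [2]. To our knowledge, sharp worst-case exponents for the block selection rules have not been determined before.

Some ingredients of the proofs are known. The invariant region in our rank-two example is the dominance region of Espig and Khachatryan [6, Example 1.2]. Calculations with Cauchy distributed coordinate ratios are used in [13] to find failure probabilities for particular tensors. Our upper bounds rest on Pólya's inequality [11]. They are in the spirit of polynomial anti-concentration [4] and of the fact that the leading coefficient of a polynomial determines the capacity of its Julia set [3].

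Section 2 defines the rules and states the main result. In Section 3 we construct the examples that give the lower bounds. Section 4 proves that no nearly rank-one tensor has a smaller exponent, and Section 5 compares the rules.

**Notation.** The order $d\ge3$ is fixed, and all mode sizes satisfy $n_j\ge2$. Vector norms are Euclidean, and the subscript $F$ marks the Frobenius norm and inner product. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. We assume $0<\epsilon\le\epsilon_0$ for a sufficiently small $\epsilon_0=\epsilon_0(d)$, and write $L=\log(1/\epsilon)$.

## 2. Block selection rules and their failure probabilities

**2.1. Definition of the rules.** For a nonzero tensor $\mathcal F\in\mathbb R^{n_1\times\cdots\times n_d}$ and $\mathbf x=(x^1,\dots,x^d)$, let $F(\mathbf x)=\langle\mathcal F,x^1\otimes\cdots\otimes x^d\rangle_F$. Let $F_i(\mathbf x)$ be the contraction of $\mathcal F$ with all blocks except $x^i$, so that $F(\mathbf x)=\langle F_i(\mathbf x),x^i\rangle$. Up to scaling, best rank-one approximation is the problem

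$$\max\ F(\mathbf x)\quad\text{s.t.}\quad\|x^1\|=\cdots=\|x^d\|=1.\tag{2.1}$$

A feasible point is *critical* if $F_i(\mathbf x)=F(\mathbf x)x^i$ for all $i$.

> **Algorithm 1** (block improvement from a random start)
>
> 1. Draw $x_0^1,\dots,x_0^d$ independently and uniformly from the unit spheres.
> 2. For $k=1,2,\dots$, select an index $i_k$, different from the preceding one. Obtain $\mathbf x_k$ from $\mathbf x_{k-1}$ by replacing block $i_k$ with $F_{i_k}(\mathbf x_{k-1})/\|F_{i_k}(\mathbf x_{k-1})\|$.

Almost surely $F(\mathbf x_0)\neq0$. Then all steps are defined, and the values $\lambda_k=F(\mathbf x_k)=\|F_{i_k}(\mathbf x_{k-1})\|$ are positive and nondecreasing, with limit $\lambda_\infty$. The run *fails* if $\lambda_\infty$ is smaller than the maximum in (2.1).

A *rule* selects the indices as measurable functions of $\mathcal F$, $\mathbf x_0$, and possibly further independent randomness. We consider the following rules, with ties resolved by the smallest index.

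1. *MBI* maximizes $\|F_i(\mathbf x_{k-1})\|$. Excluding the block just updated does not change this maximum.
2. *ALS* uses the order $1,\dots,d,1,\dots,d,\dots$.
3. *RAN* chooses uniformly among the permitted indices, as in [9].
4. *WMBI*, a weighted variant introduced here, maximizes $\|F_i(\mathbf x_0)\|/\sqrt{n_i}$ in the first step and continues as MBI.

We call a rule *admissible* if, for every tensor, its iterates almost surely have a critical cluster point.

**LEMMA 2.1.** *These four rules are admissible.*

*Proof.* For MBI and WMBI, $\|F_i(\mathbf x_k)\|\le\lambda_{k+1}$ for all $i$ and $k\ge1$. At a cluster point we get $\|F_i(\mathbf x)\|\le\lambda_\infty=\langle F_i(\mathbf x),x^i\rangle$, so the point is critical.

For any rule, $\|\mathbf x_{k+1}-\mathbf x_k\|^2=2(1-\lambda_k/\lambda_{k+1})\to0$. ALS, and almost surely RAN, have infinitely many windows of $d$ consecutive steps that update every block. Pass to the limit in $F_{i_k}(\mathbf x_k)=\lambda_kx_k^{i_k}$ along a convergent subsequence of these windows. ∎

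**2.2. Perturbed rank-one tensors.** Let $\mathcal T(\epsilon)$ consist of the tensors

$$\mathcal F=u^1\otimes\cdots\otimes u^d+\mathcal E,\qquad\|u^j\|=1,\qquad\|\mathcal E\|_F\le\epsilon,\tag{2.2}$$

for which the first term is a best rank-one approximation. Up to scaling, these are exactly the tensors within relative distance $\epsilon/\sqrt{1+\epsilon^2}$ of rank one. The maximum in (2.1) is one. Moreover $F_i(\mathbf u)=u^i$ and $E_i(\mathbf u)=0$, where $E$ is the multilinear form of $\mathcal E$.

**LEMMA 2.2.** *If $\mathcal F\in\mathcal T(\epsilon)$ and $\mathbf x$ is critical with $\lambda=F(\mathbf x)>\sqrt{d-1}\,\epsilon$, then $x^j=\pm u^j$ for all $j$, and $\lambda=1$.*

*Proof.* Put $a_j=\langle x^j,u^j\rangle$. Projecting $\lambda x^i=F_i(\mathbf x)$ onto $\{u^i\}^\perp$, and then using $E_i(\mathbf u)=0$, gives

$$\lambda^2(1-a_i^2)\le\|E_i(\mathbf x)\|^2\le\epsilon^2\Big(1-\prod_{j\ne i}a_j^2\Big)\le\epsilon^2\sum_{j\ne i}(1-a_j^2).$$

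Summing over $i$ shows that every $a_i^2$ equals one. ∎

Thus a run that does not fail converges, as a sequence of tensors, to the best rank-one approximation. For an admissible rule, almost surely

$$\text{failure implies }\lambda_\infty\le d\epsilon.\tag{2.3}$$

For $1\le\kappa\le\infty$, let $p_{\rm rule}(\epsilon,\kappa)$ be the supremum of the failure probability over all formats with $\max_jn_j\le\kappa\min_jn_j$ and all $\mathcal F\in\mathcal T(\epsilon)$. The mode sizes themselves are unbounded even when $\kappa$ is finite.

Let $\rho\in(1,2)$ be the positive root of $\rho^{d-1}=1+\rho+\cdots+\rho^{d-2}$, and set

$$\alpha=\frac1{1-\rho^{1-d}}=\frac1{\rho-1},\qquad\beta=\frac{d-1}{d-2},\qquad\gamma=\frac1{1-2^{1-d}}.$$

Since $d-1<\rho^{d-1}<2^{d-1}$, we have $1<\gamma<\alpha<\beta\le2$.

**THEOREM 2.3.** *For every $d\ge3$ there are $\epsilon_0,c,C>0$ such that, for $0<\epsilon\le\epsilon_0$ and $1\le\kappa\le\infty$,*

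(i) $\ \epsilon e^{-C\sqrt L}\le p_{\rm RAN}(\epsilon,\kappa)\le C\epsilon L^{d-2}$;

(ii) $\ c\epsilon^\alpha\le p_{\rm ALS}(\epsilon,\kappa)\le C\epsilon^\alpha$;

(iii) $\ c\epsilon^\beta\le p_{\rm MBI}(\epsilon,\kappa)\le C\sqrt\kappa\,\epsilon^\beta L^{2d-1}$ *if $\kappa<\infty$;*

(iv) $\ c\epsilon^\gamma\le p_{\rm MBI}(\epsilon,\infty)\le C\epsilon^\gamma L$, *where the factor $L$ can be omitted for $d=3$;*

(v) $\ c\epsilon^\beta\le p_{\rm WMBI}(\epsilon,\kappa)\le C\epsilon^\beta L^{2d-1}$.

**2.3. The unnormalized iteration.** A *word* is a sequence $\omega=(i_1,\dots,i_k)$, $k\ge1$, in which consecutive indices differ. Starting from arbitrary vectors $\mathbf y_0=\mathbf g$, obtain $\mathbf y_l$ from $\mathbf y_{l-1}$ by replacing block $i_l$ with $F_{i_l}(\mathbf y_{l-1})$, without normalizing.

Give each block a label $(D_1,\dots,D_d;T)$. Initially block $i$ has $D_i=1$ and all other entries zero. An updated block receives the sum of the labels of the other blocks, with $T$ increased by one. Thus $D_j$ is its degree in $g^j$, and $T$ counts the contractions in its fully expanded expression.

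The label of $\omega$ is that of the last updated block. For $\mathcal F\in\mathcal T(\epsilon)$ define

$$P_\omega(\mathbf g)=\langle y_k^{i_k},u^{i_k}\rangle.$$

This polynomial is homogeneous of degree $D_j$ in each $g^j$. By induction,

$$P_\omega(\mathbf u)=1,\qquad M:=\sum_jD_j=(d-2)T+1.\tag{2.4}$$

**LEMMA 2.4.** *For the word of the first $k$ ALS steps, $T\to\infty$ and $D_j/T\to1-\rho^{1-j}$ as $k\to\infty$. In particular, $T/D_d\to\alpha$.*

*Proof.* Let $m_0=1$, let $m_k=0$ for $k<0$, and let $m_k=m_{k-1}+\cdots+m_{k-d+1}$ for $k>0$. The vector computed in step $l$ occurs $m_{k-l}$ times in the expansion of the vector computed in step $k$. The vector $g^j$ is a direct argument exactly in steps $1,\dots,j-1$. Hence

$$T=\sum_{l=1}^km_{k-l},\qquad D_j=\sum_{l=1}^{j-1}m_{k-l}.$$

By the Perron–Frobenius theorem, $m_k\rho^{-k}$ has a positive limit. Summing the geometric series gives the claim. ∎

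## 3. Lower bounds

**3.1. Example: a tensor of rank two.** In any format, choose unit vectors $v^j\perp u^j$ and let

$$\mathcal F=u^1\otimes\cdots\otimes u^d+\epsilon\,v^1\otimes\cdots\otimes v^d.\tag{3.1}$$

Write $a_j=\langle x^j,u^j\rangle$, $b_j=\langle x^j,v^j\rangle$, and $t_j=a_j/b_j$. Since $F(\mathbf x)\le|a_1a_2|+|b_1b_2|\le1$, the tensor belongs to $\mathcal T(\epsilon)$.

The initial $t_j$ are independent standard Cauchy variables, so $\mathbb P(|t_j|\le y)\ge y/2$ for $0\le y\le1$. An update of block $i$ replaces $t_i$ by

$$t_i'=\epsilon^{-1}\prod_{j\ne i}t_j.\tag{3.2}$$

Put $r=\epsilon^{1/(d-2)}$. Every update preserves the region

$$|t_1|,\dots,|t_d|\le r,\tag{3.3}$$

and there $F\le r^d+\epsilon<1$. Any run that enters this region fails.

**THEOREM 3.1.** *For the tensor (3.1), the failure probability is at least*

(i) *$\epsilon e^{-C\sqrt L}$ for RAN;*

(ii) *$c\epsilon^\alpha$ for ALS;*

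(iii) *$c\epsilon^\beta$ for every rule whose first index is independent of $\mathbf x_0$;*

(iv) *$c'\epsilon^\beta$ for every rule whose first step is that of MBI or WMBI, where $c'>0$ depends only on the format.*

*Proof.* (i) Let $h=e^{-\sqrt L}$. With probability at least $ch\epsilon$, the start satisfies $|t_1|,|t_2|\le1$, $|t_j|\le r$ for $3\le j<d$, and $|t_d|\le hr$. Independently, with probability at least $d^{-k}$, the first $k=\lceil\sqrt L\rceil+1$ indices are $1,2,1,2,\dots$. By (3.2), step $l\le k$ then produces a ratio of modulus at most $h^l$. Since $h^{k-1}\le\epsilon\le r$, the run enters (3.3).

(ii) With probability at least $c\epsilon^\alpha$, initially $|t_j|\le1$ for $j<d$ and $|t_d|\le\epsilon^\alpha/2$. In terms of these initial ratios, the ratio produced in step $k$ has modulus

$$\epsilon^{-T}\prod_j|t_j|^{D_j}\le\big(\tfrac12\epsilon^{\alpha-T/D_d}\big)^{D_d}.$$

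This tends to zero by Lemma 2.4, so the run enters (3.3).

(iii) It suffices that initially $|t_j|\le r$ for all $j\ne i_1$. This has probability at least $cr^{d-1}=c\epsilon^\beta$.

(iv) Let $\delta=\frac15(\min_jn_j/\max_jn_j)^{1/2}$. With probability at least $c'r^{d-1}$, the start satisfies $|b_1|\le\delta$, and also $|b_j|\ge1/2$ and $|t_j|\le\delta r$ for all $j\ge2$. Put $b=\prod_{j\ge2}|b_j|$. Then $\|F_1(\mathbf x_0)\|\ge\epsilon b$, whereas for $i\ge2$,

$$\|F_i(\mathbf x_0)\|\le\frac b{|b_i|}\big((\delta r)^{d-2}+\epsilon\delta\big)\le4\delta\epsilon b.$$

Both MBI and WMBI therefore select block 1, and this step enters (3.3). ∎

**3.2. Example: MBI in an unbalanced format.** A large block that still holds its random initial value can offer a large improvement merely because of its size. The next example uses this to postpone the update of one small block. A third rank-one term then postpones it further, until no update can recover the optimum.

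In the format $n\times\cdots\times n\times2$, let

$$\mathcal F=u^1\otimes\cdots\otimes u^d+\epsilon\big(v^1\otimes v^2+\tfrac12w^1\otimes w^2\big)\otimes v^3\otimes\cdots\otimes v^d,\tag{3.4}$$

where the vectors occurring in each mode are orthonormal. Cauchy–Schwarz in the first two modes shows that $\mathcal F\in\mathcal T(2\epsilon)$.

**THEOREM 3.2.** *Let $n\ge400\epsilon^{-2}$. With probability at least $c\epsilon^\gamma$, the first $2^{d-1}+d-2$ MBI steps for (3.4) reach a point from which every sequence of block updates fails.*

*Proof.* Let $V_j$ be the span of the vectors occurring in mode $j$, so that $V_d=\mathbb R^2$. Keep the notation $b_j,t_j$. Put $h_j=\langle x^j,w^j\rangle/b_j$ for $j=1,2$, and set $h_j=0$, $w^j=0$ for $j\ge3$.

Suppose that all $b_j\ne0$ and $0<h_1,h_2\le1$. Then $F_i(\mathbf x)$ is a nonzero multiple of $v^i+t_i'u^i+h_i'w^i$, where

$$h_1'=\frac{h_2}2,\qquad h_2'=\frac{h_1}2,\qquad h_i'=0\ \ (i\ge3),\qquad|t_i'|\le\epsilon^{-1}\prod_{j\ne i}|t_j|.\tag{3.5}$$

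Indeed, (3.2) holds for $i=1,2$, and for $i\ge3$ its right side is divided by $1+h_1h_2/2$. The suppositions thus persist under all updates.

Let $\phi_i$ be the angle between the lines spanned by $x^i$ and $F_i(\mathbf x)$. Since $\|F_i(\mathbf x)\|=|F(\mathbf x)|/\cos\phi_i$, MBI selects the largest angle.

Set

$$J=2^{d-1}-1,\qquad\delta=2^{-J-5},\qquad\sigma=(\delta\epsilon)^{1/J},$$

and take $\epsilon_0$ so small that $\sigma\le\delta$. Consider starting points for which

- $|t_d|\le\sigma\epsilon$;
- $|t_j|\le1$ for $j<d$, and $1/2\le h_1,h_2\le1$;
- for $j<d$, the projection of $x^j$ onto $V_j$ has norm at most $3/\sqrt n$.

Each of these projections has a uniform direction independent of its norm, and its squared norm has mean at most $3/n$. The three conditions therefore hold with probability at least $c\sigma\epsilon=c\delta^{1/J}\epsilon^\gamma$.

*The first $d-1$ steps.* While block $d$ is untouched, (3.5) keeps all $|t_j|\le1$. An untouched block $i<d$ has $\cos\phi_i\le3/\sqrt n<\epsilon/6$. Every other block lies in $V_i$. For such a block, $|t_it_i'|\le\sigma$ and $|t_i'|\le1/\epsilon$ give

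$$\cos\phi_i=\frac{|1+t_it_i'+h_ih_i'|}{\sqrt{1+t_i^2+h_i^2}\,\sqrt{1+(t_i')^2+(h_i')^2}}\ge\frac{(1-\sigma)\epsilon}3\ge\frac\epsilon6.$$

Hence MBI first updates the blocks $1,\dots,d-1$ once each, in some order. By induction from (3.5), the block $j$ updated in step $l$ satisfies $|t_j|\le\tau_j:=\sigma^{2^{l-1}}$. Note that $\prod_{j<d}\tau_j=\sigma^J=\delta\epsilon$.

*The next $J$ steps.* If $|t_j|\le\tau_j$ for all $j<d$ and block $d$ is untouched, then

$$|t_i'|\le\sigma^{J+1}/\tau_i\le\tau_i\quad(i<d),\qquad|t_d'|\le\delta.$$

These bounds therefore persist as long as block $d$ is not selected. All $|t_i|$ and $|t_i'|$ are then at most $\delta$, so $\phi_i$ differs from $|\arctan h_i-\arctan h_i'|$ by at most $2\delta$.

It follows that $\phi_i\le2\delta$ for $i\ge3$. The same holds for the more recently updated of blocks 1 and 2, which has $h_i'=h_i$. The less recently updated one has $h_i'=h_i/4$, and hence

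$$\phi_i\ge\tfrac38h_i-2\delta.$$

Its value $h_i$ is at least $1/4$ at the beginning of this phase. When it is updated, the two blocks exchange roles and the relevant value is halved. Since $\frac38\,2^{-J-1}>4\delta$, MBI alternates between blocks 1 and 2 for at least $J$ steps. By (3.5), the $l$th of these steps produces a ratio of modulus at most $\sigma^{l+1}$.

*All later steps.* We now have $|t_1|,|t_2|,|t_d|\le\epsilon$ and all $|t_j|\le1$. Each product in (3.5) contains at least two of these three small ratios. Every update therefore gives $|t_i'|\le\epsilon$ and preserves the inequalities. Consequently $F\le\epsilon^3+2\epsilon<1$ from then on. ∎

## 4. Matching upper bounds

Throughout this section, $\mathcal F\in\mathcal T(\epsilon)$ has arbitrary format and the rule is admissible. Events of probability zero are ignored.

**4.1. A bound independent of the mode sizes.** Write $x_0^j=g^j/\|g^j\|$ with independent standard Gaussian vectors

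$$g^j=s_ju^j+z^j,\qquad z^j\perp u^j.$$

The event $G$ that $\sqrt{n_j}/2\le\|g^j\|\le2\sqrt{n_j}$ for all $j$ has probability at least $c$. It is independent of the run, so

$$\mathbb P(\text{failure})\le C\,\mathbb P(\text{failure and }G).\tag{4.1}$$

For $S\subseteq\{1,\dots,d\}$, let $\mathcal E[z^S]$ be the contraction of $\mathcal E$ with the vectors $z^j$, $j\in S$. Define

$$N=\max\Big\{1,\ \max_S\frac{\|\mathcal E[z^S]\|_F}\epsilon\Big\},\qquad R=\prod_j(2+|s_j|),\qquad\eta=\epsilon NR,\qquad W=(d+1)NR^3.$$

The covariance of each $z^j$ is an orthogonal projection. Hence $\mathbb E\|\mathcal E[z^S]\|_F^2\le\epsilon^2$ and $\mathbb EN^2\le2^d$. Expanding $g^j=s_ju^j+z^j$ gives $\|\mathcal E[g^S]\|_F\le\eta$. Therefore

$$|E(\boldsymbol\xi)|\le\eta,\qquad\|E_i(\boldsymbol\xi)\|\le\eta\tag{4.2}$$

whenever each $\xi^j$ is either $g^j$ or a unit vector.

Let $S_k$ be the set of blocks untouched after $k$ steps. Obtain $\boldsymbol\xi_k$ from $\mathbf x_k$ by putting $g^j$ in each block $j\in S_k$. For $k\ge1$ set

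$$\mu_k=F(\boldsymbol\xi_k)=\|F_{i_k}(\boldsymbol\xi_{k-1})\|=\lambda_k\prod_{j\in S_k}\|g^j\|.$$

**LEMMA 4.1.** *In a failing run, $\mu_k\le\epsilon W$ for all $k\ge1$.*

*Proof.* Let $S$ be the set of blocks that are never updated. Then $\mu_k\to\mu_\infty=\lambda_\infty\prod_{j\in S}\|g^j\|$. We first show that $\mu_\infty\le dR\eta$.

If $\|g^j\|^2\le2s_j^2$ for all $j\in S$, which includes the case $S=\emptyset$, then (2.3) gives $\mu_\infty\le d2^{d/2}\epsilon R\le dR\eta$.

Otherwise choose $j\in S$ with $\|g^j\|^2>2s_j^2$. Take a critical cluster point and rescale its blocks $l\in S$ to $g^l$. The resulting tuple $\boldsymbol\xi$ satisfies $F_j(\boldsymbol\xi)=\mu_\infty g^j/\|g^j\|^2$. With $p=\prod_{l\ne j}\langle\xi^l,u^l\rangle$, (4.2) yields

$$|p|\le\frac{\mu_\infty|s_j|}{\|g^j\|^2}+\eta,\qquad\mu_\infty\le|s_j||p|+\eta\le\frac{\mu_\infty}2+(1+|s_j|)\eta.$$

Thus $\mu_\infty\le2R\eta$ in this case.

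We now go backwards along the run. If $S_{k+1}=S_k$, then $\mu_k\le\mu_{k+1}$. Otherwise step $k+1$ is the first update of some block $j$. With $p=\prod_{l\ne j}\langle\xi_k^l,u^l\rangle$ we have $|p|\le\mu_{k+1}+\eta$ and $\mu_k\le|s_j||p|+\eta$, so

$$\mu_k+\eta\le(2+|s_j|)(\mu_{k+1}+\eta).$$

Each $j$ contributes such a factor at most once. Hence $\mu_k+\eta\le R(\mu_\infty+\eta)\le(d+1)R^2\eta=\epsilon W$. ∎

Suppose the run begins with the word $\omega=(i_1,\dots,i_k)$. By induction, each block of the unnormalized iterate $\mathbf y_k$ equals the corresponding block of $\boldsymbol\xi_k$ times a product of numbers $\mu_l$. The number of factors is the last entry of its label. So a failing run beginning with $\omega$ satisfies

$$|P_\omega(\mathbf g)|\le(\epsilon W)^T\,|\langle x_k^{i_k},u^{i_k}\rangle|\le(\epsilon W)^T.\tag{4.3}$$

**4.2. Small values of multihomogeneous polynomials.** We use Pólya's inequality [11] (see also [1]): *if $p$ is a monic polynomial of degree $m\ge1$ and $y>0$, then $\{s\in\mathbb R:|p(s)|\le y\}$ has measure at most $4y^{1/m}$.*

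**LEMMA 4.2.** *Let $P$ be a polynomial, homogeneous of degree $D_j$ in $g^j$, with $P(\mathbf u)=1$ and $\Delta=\max_jD_j\ge1$. Suppose that $0\le\theta<1$ and at most $q$ of the degrees exceed $\theta\Delta$, where $q\le d$. Then, for $K\ge1$ and $0<T\le2\Delta$,*

$$\mathbb P\big(|P(\mathbf g)|\le K^\Delta(\epsilon W)^T\big)\le C_{d,\theta}\,K\epsilon^{T/\Delta}L^{q-1}.$$

*Proof.* Fix $z^1,\dots,z^d$ and regard $P$ as a polynomial $p_0(s_1,\dots,s_d)$. Let $p_j$ be the coefficient of $s_j^{D_j}$ in $p_{j-1}$. Homogeneity gives $p_d=P(\mathbf u)=1$.

First let $s$ be uniform on an axis-parallel unit cube $Q$, and let $U_1,\dots,U_d$ be further independent variables, uniform on $[0,1]$. Fix $s_{j+1},\dots,s_d$. If $p_j\ne0$ and $D_j\ge1$, then $p_{j-1}/p_j$ is monic of degree $D_j$ in $s_j$. Pólya's inequality says that $|p_{j-1}|$ stochastically dominates $|p_j|(U_j/4)^{D_j}$. This also holds trivially if $p_j=0$ or $D_j=0$. Applying it for $j=1,\dots,d$ gives

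$$\operatorname{vol}\{s\in Q:|p_0(s)|\le t^\Delta\}\le\mathbb P\Big(\prod_jU_j^{D_j/\Delta}\le4^dt\Big).$$

Let $I=\{j:D_j>\theta\Delta\}$ and $V=\prod_{j\notin I}U_j^{-\theta}$. Then $V\ge1$ and $\mathbb EV\le(1-\theta)^{-d}$, and the event on the right implies $\prod_{j\in I}U_j\le4^dtV$. For $0<y\le1$,

$$\mathbb P\Big(\prod_{j\in I}U_j\le y\Big)=y\sum_{l=0}^{|I|-1}\frac{\log^l(1/y)}{l!}.$$

Conditioning on $V$, we find that for $t\ge\epsilon^2$ the volume is at most $C_{d,\theta}\,tL^{q-1}$.

Take $t=K(\epsilon\sup_QW)^{T/\Delta}$. Since $W\ge1$ and $T\le2\Delta$,

$$\epsilon^2\le t\le CK\epsilon^{T/\Delta}N^2\sup_QR^6.$$

Multiply the volume bound by the supremum of the Gaussian density on $Q$, and sum over the cubes of the integer lattice. The sum converges because $R$ grows polynomially. Finally, average over the $z^j$ and use $\mathbb EN^2\le2^d$. ∎

The constant does not depend on the degrees, so we may use arbitrarily long words.

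**THEOREM 4.3.** *On $\mathcal T(\epsilon)$, every admissible rule fails with probability at most $C\epsilon L^{d-2}$, and ALS fails with probability at most $C\epsilon^\alpha$.*

*Proof.* Each of the $d$ words of length one has $T=\Delta=1$ and $d-1$ nonzero degrees. Apply (4.3) and Lemma 4.2 with $\theta=0$ and $q=d-1$.

For ALS, Lemma 2.4 provides $\theta=\theta(d)<1$ such that all sufficiently long initial words have $D_j\le\theta D_d$ for $j<d$ and $T\le2D_d$. Lemma 4.2 with $q=1$ bounds the failure probability by $C\epsilon^{T/D_d}$. Let the length tend to infinity. ∎

**4.3. The effect of a greedy first step.** A greedy step also gives information about the updates it rejects. We combine this information with (4.3). Since the later order may depend on the start, we first need to count words.

**LEMMA 4.4.** *The total degree $M$ in (2.4) strictly increases when a word is extended. At most $L^d$ words have $M<L$.*

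*Proof.* Record the total degrees of all $d$ blocks in a vector, initially $(1,\dots,1)$. An update replaces one entry by the sum of the others, making it the unique largest entry. This proves the first claim.

The final vector determines the word. Its largest entry identifies the last index. If all other entries are one, the word has length one. Otherwise the second largest entry identifies the preceding index. Before the last step, that entry was the sum of all the others, which determines the overwritten entry. We can thus undo the steps one by one. If $M<L$, the final vector has positive integer entries below $L$. ∎

**THEOREM 4.5.** *Suppose that, for some $K\ge1$, the first index of an admissible rule always satisfies*

$$\frac{\|F_j(\mathbf x_0)\|}{\sqrt{n_j}}\le K\,\frac{\|F_{i_1}(\mathbf x_0)\|}{\sqrt{n_{i_1}}},\qquad j=1,\dots,d.\tag{4.4}$$

*Then its failure probability on $\mathcal T(\epsilon)$ is at most $CK\epsilon^\beta L^{2d-1}$.*

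*Proof.* Let $A_j(\mathbf g)=\langle F_j(\mathbf g),u^j\rangle$. This polynomial has degree zero in block $j$ and degree one in every other block, and $A_j(\mathbf u)=1$. For a failing run on $G$, (4.4) and Lemma 4.1 give

$$|A_j(\mathbf g)|\le\|F_j(\mathbf g)\|\le4K\mu_1\le4K\epsilon W.$$

Every run has a shortest initial word $\omega$ with $M\ge L$. By Lemma 4.4, there are at most $d(1+L^d)$ such words. Fix one, with label $(D_1,\dots,D_d;T)$, and consider

$$P=P_\omega\prod_jA_j^{D_j}.$$

Its degree in every block $j$ is $D_j+\sum_{l\ne j}D_l=M$. If a failing run on $G$ begins with $\omega$, then

$$|P(\mathbf g)|\le(4K)^M(\epsilon W)^{T+M}.$$

By (2.4),

$$\frac{T+M}M=\beta-\frac1{(d-2)M}\in\Big[\beta-\frac1L,\ 2\Big].$$

Since $\epsilon^{-1/L}=e$, Lemma 4.2 with $q=d$ bounds the probability of this event by $CK\epsilon^\beta L^{d-1}$. Sum over the words and use (4.1). ∎

**4.4. MBI in arbitrary formats.** When the mode sizes differ greatly, the first comparison says little. We use instead the comparison made when MBI first returns to a block, or when only one untouched block remains.

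**THEOREM 4.6.** *On $\mathcal T(\epsilon)$, MBI fails with probability at most $C\epsilon^\gamma L$. For $d=3$ the bound is $C\epsilon^{4/3}$.*

*Proof.* Let $m$ be the largest integer at most $d-1$ such that $i_1,\dots,i_m$ are distinct. Then $m\ge2$. The number of possibilities for $m$ and these indices depends only on $d$. Fix one, and relabel the modes so that $i_l=l$ for $l\le m$. Consider a failing run of this type on $G$.

We claim that

$$\|F_j(\boldsymbol\xi_m)\|\le2\epsilon W\qquad(j>m).\tag{4.5}$$

The greedy choice gives $\|F_j(\mathbf x_m)\|\le\lambda_{m+1}$. If $m=d-1$, then $F_d(\boldsymbol\xi_m)=F_d(\mathbf x_m)$, and the claim follows from (2.3). If $m<d-1$, then $S_{m+1}=S_m$. Multiplying by $\prod_{l>m}\|g^l\|$ gives $\|g^j\|\,\|F_j(\boldsymbol\xi_m)\|\le\mu_{m+1}\le\epsilon W$, and $\|g^j\|\ge1/2$ on $G$.

Put $a_l=\langle x_m^l,u^l\rangle$ for $l\le m$. Taking the $u^j$-component in (4.5) and using (4.2), we obtain

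$$\prod_{l\le m}|a_l|\prod_{l>m,\,l\ne j}|s_l|\le3\epsilon W\qquad(j>m).$$

Let $H=\prod_{l=1}^mP_{(1,\dots,l)}$. The word $(1,\dots,l)$ has $T=2^{l-1}$, so (4.3) gives $|H|\le(\epsilon W)^{2^m-1}\prod_{l\le m}|a_l|$. Therefore

$$|H|\prod_{l>m,\,l\ne j}|s_l|\le3(\epsilon W)^{2^m}\qquad(j>m).\tag{4.6}$$

The degree of the $l$th factor of $H$ in $g^j$ is the sum of the degrees of the preceding factors, plus one if $l<j$. It follows that $H$ has degree $2^m-1$ in $g^j$ for $j>m$, and degree $2^m-2^{m-j+1}\le2^m-2$ for $j\le m$.

Set $q=d-m$ and $B=q2^m$. Multiplying the $q$ inequalities (4.6) shows that

$$P=H^q\prod_{l>m}s_l^{\,q-1}\qquad\text{satisfies}\qquad|P|\le3^q(\epsilon W)^B.$$

Here $P(\mathbf u)=1$. The degree of $P$ is $B-1$ in each of the last $q$ blocks, and at most $B-2$ in the others. Lemma 4.2, with $K=3$ and $\theta=(B-2)/(B-1)$, bounds the probability of this event by

$$C\epsilon^{B/(B-1)}L^{q-1}.$$

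Now $B=q2^{d-q}\le2^{d-1}$, with equality exactly for $q=1,2$. In these two cases the exponent is $\gamma$. For $q\ge3$ it is larger, and the excess absorbs the logarithms. For $d=3$ only $q=1$ occurs. The result follows from (4.1). ∎

## 5. Comparison of the rules

*Proof of Theorem 2.3.* The lower bounds in (i), (ii), (iii), and (v) follow from Theorem 3.1 in the format $2\times\cdots\times2$. The lower bound in (iv) is Theorem 3.2 with $\epsilon/2$ in place of $\epsilon$.

The rules are admissible by Lemma 2.1. Theorem 4.3 gives the upper bounds in (i) and (ii), and Theorem 4.6 gives the one in (iv). Finally, MBI satisfies (4.4) with $K=\sqrt\kappa$, and WMBI satisfies it with $K=1$. Theorem 4.5 thus gives the upper bounds in (iii) and (v). ∎

| Rule and formats | Exponent | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| MBI, fixed $\kappa<\infty$ | $\beta$ | $2$ | $3/2$ | $4/3$ |
| WMBI, any $\kappa$ | $\beta$ | $2$ | $3/2$ | $4/3$ |
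| ALS, any $\kappa$ | $\alpha$ | $1.618\ldots$ | $1.191\ldots$ | $1.078\ldots$ |
| MBI, $\kappa=\infty$ | $\gamma$ | $4/3$ | $8/7$ | $16/15$ |
| RAN, any $\kappa$ | $1$ | $1$ | $1$ | $1$ |

TABLE 5.1. *The limit of $\log p(\epsilon,\kappa)/\log\epsilon$ as $\epsilon\to0$.*

It is proposed in [9] to begin with MBI and then switch to a cheaper rule. For mode sizes of bounded ratio, Theorem 4.5 supports this proposal: a single greedy step secures the exponent $\beta$ for every admissible continuation. By Theorem 3.1, neither further greedy steps nor any predetermined order can give a larger exponent.

For unbalanced formats the proposal can be harmful. On the tensor (3.4) with $n\ge400\epsilon^{-2}$, a bounded number of initial MBI steps already forces failure with probability at least $c\epsilon^\gamma$, while ALS alone fails with probability $O(\epsilon^\alpha)$. Dividing the first $d$ candidate values by $\sqrt{n_i}$ removes this loss at no extra cost in tensor contractions.

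These conclusions concern the worst case for fixed $d$ as $\epsilon\to0$. We have not determined the exact subpolynomial factors in Theorem 2.3 where the two bounds differ, nor the transition from $\beta$ to $\gamma$ when $\kappa$ grows as a power of $1/\epsilon$ smaller than two.

## References

[1] M. Aigner and G. M. Ziegler, *Proofs from THE BOOK*, 6th ed., Springer, Berlin, 2018, chapter "A theorem of Pólya on polynomials".

[2] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, *Tensor decompositions for learning latent variable models*, J. Mach. Learn. Res., 15 (2014), pp. 2773–2832.

[3] H. Brolin, *Invariant sets under iteration of rational functions*, Ark. Mat., 6 (1965), pp. 103–144.

[4] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett., 8 (2001), pp. 233–248.

[5] B. Chen, S. He, Z. Li, and S. Zhang, *Maximum block improvement and polynomial optimization*, SIAM J. Optim., 22 (2012), pp. 87–107.

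[6] M. Espig and A. Khachatryan, *Convergence of alternating least squares optimisation for rank-one approximation to high order tensors*, arXiv:1503.05431, 2015.

[7] S. Hu and G. Li, *Convergence rate analysis for the higher order power method in best rank one approximations of tensors*, Numer. Math., 140 (2018), pp. 993–1031.

[8] J. Huang, D. Z. Huang, Q. Yang, and G. Cheng, *Power iteration for tensor PCA*, J. Mach. Learn. Res., 23 (2022).

[9] Z. Li, A. Uschmajew, and S. Zhang, *On convergence of the maximum block improvement method*, SIAM J. Optim., 25 (2015), pp. 210–233. Numbering refers to MATHICSE Technical Report 30.2013.

[10] A. Montanari and E. Richard, *A statistical model for tensor PCA*, arXiv:1411.1076, 2014.

[11] G. Pólya, *Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete*, Sitzungsber. Preuss. Akad. Wiss. Berlin (1928), pp. 228–232.

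[12] V. Sharan and G. Valiant, *Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use*, arXiv:1703.01804, 2017.

[13] M. Soltanalian, *Beyond Fisher information: The geometry of computational recoverability*, arXiv:2612.02099, 2026.

[14] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.

[15] Y. Wu and K. Zhou, *Sharp analysis of power iteration for tensor PCA*, J. Mach. Learn. Res., 25 (2024).

[16] T. Zhang and G. H. Golub, *Rank-one approximation to high order tensors*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 534–550.
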